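# Greedy Splitting: A Round-by-Round Analysis for Some Partition Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, without induction, of the guarantee of Zhao, Nagamochi and Ibaraki for greedy splitting in nonnegative submodular systems, with or without targets. We also simplify their inductive analysis of splitting two by two, which gives factor $2-\frac3k$ (plus $\frac1{k^2-k}$ for even $k$) for $k$-partition in hypergraphs with nonnegative costs.

## 1 Introduction

A *submodular system* $(V,f)$ consists of a finite set $V$ and a function $f:2^V\to\mathbf R$ with $f(A\cap B)+f(A\cup B)\le f(A)+f(B)$ for all $A,B\subseteq V$. We call $f$ *symmetric* when every set has the same value as its complement. A *$k$-partition* $\mathcal P$ divides $V$ into $k$ nonempty members, and its cost is $f(\mathcal P)=\sum_{W\in\mathcal P}f(W)$. For nonnegative $f$ and $2\le k\le|V|$, the *$k$-partition problem in submodular systems* ($k$-PPSS) seeks a cheapest $k$-partition. We write $\mathit{opt}$ for its cost and $\theta$ for the time of one evaluation of $f$.

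In the *$k$-partition problem in hypergraphs* ($k$-PPH), the hyperedges have nonnegative costs, and $f(S)$ is the total cost of those meeting both $S$ and $V-S$.

Saran and Vazirani [6] showed that repeatedly making the cheapest split achieves factor $2-\frac2k$ in graphs, and Queyranne [5] extended this to symmetric systems. The main theorem of Zhao, Nagamochi and Ibaraki [10, Theorem 3] covers every nonnegative submodular system. It gives factor $(1+\alpha)(1-\frac1k)$, provided that all $k$-partitions $\{V_1,\dots,V_k\}$ satisfy

$$\sum_{j=1}^k f(V-V_j)\le\alpha\sum_{j=1}^k f(V_j).\tag{1}$$

Their proof is the simplest we know in this generality. It establishes an auxiliary bound for all ordered $\ell$-partitions by induction on $\ell$, merging two members of the comparison partition at each step. This induction is also used in the journal version [12] and in the recent matroid-constrained extension of Bérczi, Chandrasekaran, Király and Szabo [1, Lemma 15].

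We first show that the auxiliary bound, the induction and the merging can all be dropped. We sort one optimal partition and charge the $i$-th round to its $i$-th member. The submodular inequality and the pigeonhole principle that justify the charge are already used in [10]. For graphs, comparing greedy cuts with the sorted boundaries of an optimal solution goes back to [6], and we do not claim that idea. Gupta, Lee and Li [2, Claim 3.5] also bound each round separately in graphs, under an extra hypothesis.

We next consider adding two members per round. For the $k$-PPH this gives factor about $2-\frac3k$ [10, Theorem 7], extending the graph case [9]. The analysis in [10] needs one lemma for each parity of $k$. The first has four sub-cases, of which one is written out, and the proof of the second is omitted. We prove in full one short lemma that contains both. Our comparison here is with [10]; we have not checked the text of the later article [11] on this algorithm. For graphs, Xiao, Cai and Yao [8] treat larger steps by a longer argument.

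Finally we observe that the first proof also applies when each member must contain a target. Outside results are used only for running times.

## 2 $k$-PPSS and the Cost of a Greedy Round

The algorithm needs the following subroutine.

**Theorem 1 (Queyranne [4])** *A symmetric submodular function on a set $W$, $|W|\ge2$, can be minimized over the nonempty proper subsets of $W$ with $O(|W|^3)$ evaluations and other operations.* □

A set $X$ *cuts* $W$ if $W\cap X$ and $W-X$ are both nonempty. *Splitting $W$ along $X$* then replaces $W$ by these two sets. For arbitrary $W,X\subseteq V$, put

$$s(W,X)=f(W\cap X)+f(W-X)-f(W),\qquad d(X)=s(V,X)=f(X)+f(V-X)-f(V).$$

Thus splitting $W$ along $X$ raises the cost by $s(W,X)$. Table 1 recalls the algorithm of [10]. Ties are broken arbitrarily.

Table 1: Greedy splitting algorithm (GSA).

| Step | Operation |
|---|---|
| 1 | Set $\mathcal P_1=\{V\}$. |
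| 2 | For $i=1,\dots,k-1$, choose $W\in\mathcal P_i$ and $X$ cutting $W$ with $s(W,X)$ minimum, and split $W$ along $X$ to obtain $\mathcal P_{i+1}$. |
| 3 | Return $\mathcal P_k$. |

On the subsets of $W$, the function $s(W,\cdot)$ is symmetric and submodular. Applying Theorem 1 to every member in every round, we can run GSA in $O(k|V|^3\theta)$ time.

The analysis rests on the fact that smaller sets are no more expensive to split.

**Lemma 1** *If $f$ is submodular and $W\subseteq U\subseteq V$, then $s(W,X)\le s(U,X)$ for every $X\subseteq V$. In particular, $s(W,X)\le d(X)$.*

**Proof.** Replacing $X$ by $X\cap U$ changes neither side, so assume $X\subseteq U$. Now add the submodular inequalities

$$\begin{aligned}f(W\cap X)+f(W\cup X)&\le f(W)+f(X),\\ f(W-X)+f(U)&\le f(W\cup X)+f(U-X).\qquad\square\end{aligned}$$

**Theorem 2 ([10, Theorem 3])** *Let $f$ be nonnegative and submodular, and let (1) hold for some minimum $k$-partition $\{V_1,\dots,V_k\}$. Then GSA returns a $k$-partition of cost at most $(1+\alpha)(1-\frac1k)\,\mathit{opt}$.*

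**Proof.** Number the members so that $d(V_1)\le\dots\le d(V_k)$, and let $1\le i<k$. Since $\mathcal P_i$ has only $i$ members, some $W\in\mathcal P_i$ meets two of $V_1,\dots,V_{i+1}$. The earlier of the two, say $V_j$, cuts $W$ and has $j\le i$. By the greedy choice and Lemma 1,

$$f(\mathcal P_{i+1})-f(\mathcal P_i)\le s(W,V_j)\le d(V_j)\le d(V_i).\tag{2}$$

Sum over $i$. The unused term $d(V_k)$ is the largest, so by (1),

$$f(\mathcal P_k)\le f(V)+\Big(1-\frac1k\Big)\sum_{j=1}^k d(V_j)\le(1+\alpha)\Big(1-\frac1k\Big)\mathit{opt}-(k-2)f(V).$$

As $f(V)\ge0$, the theorem follows. □

**Corollary 1 ([5], [10, Theorem 4])** *For nonnegative submodular $f$, GSA achieves factor $k-1$ in $O(k|V|^3\theta)$ time. If $f$ is also symmetric, it achieves factor $2-\frac2k$.*

**Proof.** Submodularity and $f(\emptyset)\ge0$ give $f(V-V_j)\le\sum_{h\ne j}f(V_h)$, so (1) holds with $\alpha=k-1$. For symmetric $f$ it holds with $\alpha=1$. □

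We remark that (2) uses neither the sign of $f$ nor the optimality of $\{V_1,\dots,V_k\}$. Applied with $\ell$ in place of $k$, it bounds $f(\mathcal P_\ell)-f(V)$ by the sum of the $\ell-1$ smallest $d$-values of any $\ell$-partition. Hence the auxiliary bound [10, Lemma 1] is recovered as well.

## 3 Greedy Splitting Two by Two

Table 2 restates the second algorithm of [10]. We denote by $\mathcal Q_j$ the $j$-partition that it holds, where $j\le k$ has the parity of $k$.

Table 2: Greedy splitting two by two (GSA2).

| Step | Operation |
|---|---|
| 1 | Start from $\mathcal Q_1=\{V\}$ if $k$ is odd, and from a minimum 2-partition $\mathcal Q_2$ if $k$ is even. |
| 2 | Given $\mathcal Q_j$ with $j<k$, let $\mathcal Q_{j+2}$ be a cheapest $(j+2)$-partition refining $\mathcal Q_j$. Repeat. |
| 3 | Return $\mathcal Q_k$. |

Step 2 either divides two members in two or divides one member in three. It therefore needs only minimum 2- and 3-partitions of the members. Okumoto, Fukunaga and Nagamochi [3] showed that a minimum 3-partition of a nonnegative submodular system, given by an evaluation oracle, can be found in polynomial time. With Theorem 1, this makes GSA2 polynomial for nonnegative submodular $f$.

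As in [10], we compare the output with sets grouped in pairs and argue by induction. The change is that we allow any number of unpaired sets, so that we can pay for one split at a time.

An *$n$-list* consists of $n$ disjoint nonempty subsets of $V$ that leave a nonempty *remainder* uncovered. Some of the listed sets are grouped into disjoint pairs, and the others are single. A single $A$ has *price* $d(A)$. A pair $\{A,B\}$, with $R=V-A-B$, has price

$$d(A,B)=f(A)+f(B)+f(R)-f(V).$$

The price of the list is the sum of these prices. Expanding the definitions gives

$$d(A,B)=d(Z)+s(V-Z,X)\qquad\text{for distinct }X,Z\in\{A,B,R\}.\tag{3}$$

**Lemma 2** *Let $f$ be submodular, and let $\mathcal Q_{n+1}$ be a partition held by GSA2. Then $f(\mathcal Q_{n+1})-f(V)$ is at most the price of any $n$-list.*

**Proof.** For $n\le1$ this follows from step 1. Let $n\ge2$. By induction and the greedy choice, it suffices to make two splits in $\mathcal Q_{n-1}$ and turn the list into an $(n-2)$-list, so that the cost rises by no more than the price falls. All estimates below come from Lemma 1 and (3).

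Suppose that a member $W$ meets all three sets $A,B,R$ of some pair. Split $W$ along $A$, and then $W-A$ along $B$. This costs at most $d(A)+s(V-A,B)=d(A,B)$, and we delete the pair.

Otherwise no member meets all three sets of a pair. This remains true below, since members only shrink and no pair is created. We perform the following step twice. Choose a listed set $A$ that cuts a current member $W$, and split $W$ along $A$.

- If $A$ is single, the cost is at most $d(A)$. Delete $A$.
- If $A$ is paired with $B$, then $W$ misses some $Z\in\{B,R\}$, so the cost is at most $s(V-Z,A)=d(A,B)-d(Z)$. Replace the pair by the single $B$ if $Z=B$, and by the single $A\cup B$ if $Z=R$. The new single has price $d(Z)$.

It remains to see that the choice is possible. The first time there are $n$ listed sets and $n-1$ members, so some member meets two listed sets. Let $A,W$ be this first choice. Afterwards, the $n-1$ listed sets and the remainder each contain a point outside $A$. These $n$ points lie in the $n-1$ members other than $W\cap A$. Some member contains two of them and is therefore cut by a listed set. □

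Lists with no single and with one single give Lemmas 3 and 4 of [10], respectively. We finish with the averaging argument of [10].

**Theorem 3 ([10, Theorem 7])** *For the $k$-PPH, GSA2 runs in polynomial time and achieves factor $2-\frac3k$ for odd $k\ge3$, and factor $2-\frac3k+\frac1{k^2-k}$ for even $k\ge2$.*

**Proof.** Number the members of a minimum $k$-partition uniformly at random. List $V_1,\dots,V_{k-1}$, and pair $V_{2i-1}$ with $V_{2i}$ for $1\le i\le m=\lfloor\frac{k-1}2\rfloor$. Since $f$ is symmetric and $f(V)=0$, Lemma 2 gives

$$f(\mathcal Q_k)\le2\sum_{j=1}^{k-1}f(V_j)-\sum_{i=1}^m g_i,\qquad g_i=f(V_{2i-1})+f(V_{2i})-f(V_{2i-1}\cup V_{2i}).$$

A hyperedge inside one member contributes nothing to $\mathit{opt}$ or to $g_i$. A hyperedge of cost $c$ meeting $p\ge2$ members contributes $pc$ to $\mathit{opt}$. It contributes to $g_i$ only if it meets both $V_{2i-1}$ and $V_{2i}$, which has probability $\frac{p(p-1)}{k(k-1)}$. The contribution is then $2c$ if $p=2$, and $c$ if $p\ge3$. In both cases the expected contribution is at least $\frac{2pc}{k(k-1)}$. Taking expectations,

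$$f(\mathcal Q_k)\le\Big(2-\frac2k-\frac{2m}{k(k-1)}\Big)\mathit{opt}.$$

Substitute $2m=k-1$ for odd $k$ and $2m=k-2$ for even $k$. □

## 4 Target Split Problem

Let $T\subseteq V$ be a set of at least $k$ *targets*. A *target split* is a $k$-partition in which every member meets $T$. Following [10], we restrict GSA to splits that leave a target on both sides.

A cheapest such split is found by minimizing $s(W,X)$ subject to $t\in X\subseteq W-\{t'\}$, for every member $W$ and all distinct $t,t'\in W\cap T$. Each of these problems is the minimization of a submodular function over all subsets of $W-\{t,t'\}$, which takes polynomial time [7].

**Theorem 4 ([10, Theorem 8])** *Let $f$ be nonnegative and submodular, and let (1) hold for some minimum target split $\{V_1,\dots,V_k\}$. The restricted GSA finds, in polynomial time, a target split of cost at most $(1+\alpha)(1-\frac1k)$ times the minimum. One may take $\alpha=k-1$ always, and $\alpha=1$ for symmetric $f$.*

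**Proof.** Sort the $V_j$ by $d$ and choose $t_j\in V_j\cap T$. In round $i$, some $W\in\mathcal P_i$ contains two targets $t_j,t_h$ with $j<h\le i+1$. Splitting $W$ along $V_j$ is thus allowed, so the round can be carried out and (2) holds. The summation in Theorem 2 and the values of $\alpha$ in Corollary 1 are unchanged. □

## 5 Conclusion and Remark

The guarantee for GSA, with or without targets, is obtained by summing the inequalities (2), each proved independently of the other rounds. For GSA2 we still use induction, but unpaired sets let one argument cover both parities of $k$. We have not treated rounds that add three or more members. For such rounds in graphs, Xiao, Cai and Yao [8] ask for a direct proof of their bound, and our argument does not supply one.
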